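# A Convergence Theory for Physics-Informed Networks on Nonlinear PDEs in the Kernel Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

A Physics-Informed Neural Network (PINN) solves a partial differential equation by gradient descent on the squared residual. For nonlinear equations this loss is nonconvex even at infinite width. To our knowledge, its global convergence theory is asymptotic and restricted to semilinear equations. We analyze PINNs in the kernel regime, with a constant step size and no smallness assumption on the initial loss. We first treat a class of semilinear equations that contains the periodic two-dimensional Navier–Stokes equations at every viscosity. For any universal kernel, the last iterate converges at the rate known for linear least squares. Then, using Sobolev kernels, we prove a polynomial rate for fully nonlinear elliptic equations on the torus under the Cordes condition, which is automatic in dimension two. Both results extend to two-layer networks whose width and batch size are polynomial in the number of iterations.

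## 1 Introduction

Many procedures in scientific Machine Learning look for a function $u_\star$ satisfying $R(u_\star)=0$, where $R$ is a nonlinear differential operator. They do so by minimizing

$$F(u):=\tfrac12\|R(u)\|_{L^2}^2 \tag{1}$$

over a parametric family of functions. Stability estimates for the equation show that a small loss implies a small error. They do not show that training makes the loss small, or how many iterations are needed to reach an accuracy $\varepsilon$.

### 1.1 Physics-Informed Neural Networks (PINNs)

PINNs (Lagaris et al., 1998; Raissi et al., 2019) and the Deep Galerkin Method (Sirignano & Spiliopoulos, 2018) minimize (1) over the weights of a network. In the kernel regime (Jacot et al., 2018; Chizat et al., 2019), training is close to gradient descent in a Reproducing Kernel Hilbert Space (RKHS).

If the equation is linear, the resulting problem is convex. If it is not, two difficulties remain. The loss is nonconvex. Moreover, the kernel operator is compact, so there is no smallest eigenvalue from which to derive a Polyak–Łojasiewicz inequality. Our goal is to prove global convergence rates despite these difficulties.

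### 1.2 Related works

For linear equations, global convergence was proved by Luo & Yang (2020) and Gao et al. (2023) on a fixed finite set of collocation points, and by Jiang et al. (2023) for the loss (1). Bonfanti et al. (2024) showed that the constant-kernel description of the residual dynamics fails for nonlinear equations. De Ryck et al. (2024), for Navier–Stokes, and Nakano (2026), for Hamilton–Jacobi–Bellman equations, control the error of networks that nearly minimize the loss.

In numerical analysis, Lemoine & Münch (2021) showed that a least-squares functional for Navier–Stokes has no spurious critical point, and minimized it by damped Newton steps. Gradient descent in an RKHS is also a nonlinear Landweber iteration. This iteration is known to converge locally under the tangential cone condition (Hanke et al., 1995).

#### 1.2.1 Comparison to Sirignano et al. (2026)

Sirignano et al. (2026) is the nearest result to ours. For a class of semilinear equations, they identify the infinite-width limit of clipped gradient descent and prove that the trained network converges to the solution. To our knowledge, their result comes with no rate.

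We give last-iterate rates for both the loss and the error, at finite width and in discrete time. We also cover equations that are nonlinear in their *highest* derivatives. Our semilinear assumptions are formulated differently, and we do not claim that they contain each of their equations.

### 1.3 Contributions

All our assumptions concern the equation and the model. None concerns the iterates. We write $X$ for the solution space, $\mathcal H$ for the RKHS and $u_n$ for the $n$-th iterate. We provide

- for semilinear equations and any $\mathcal H$ dense in $X$, the bound
$$F(u_n)+\|u_n-u_\star\|_X^2\le C\inf_{v\in\mathcal H}\Big\{\|v-u_\star\|_X^2+\frac{1+\|v\|_{\mathcal H}^2}{n}\Big\};$$
- for fully nonlinear equations and a Sobolev space $\mathcal H$, the bound $Cn^{-\alpha}$ with $\alpha>0$, without assuming $u_\star\in\mathcal H$;
- the same bounds for two-layer networks trained on random collocation points, with width and batch size polynomial in $n$.

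Initial and boundary conditions are built into the model, as in Lagaris et al. (1998).

### 1.4 Paper structure

Section 2 describes the equations, the models and the algorithm. Section 3 states the inequalities behind our analysis and the two main theorems. Section 4 derives convergence and complexity corollaries. The longer proofs are in the Appendix.

## 2 Background and Notation

### 2.1 Notation

Let $X$ and $Y$ be separable real Hilbert spaces, $R:X\to Y$, and $F=\frac12\|R\|_Y^2$. We write $F'(u)w=\langle R(u),R'(u)w\rangle_Y$. Network outputs belong to a Banach space $Z\subset X$, normalized so that $\|\cdot\|_X\le\|\cdot\|_Z$.

The torus is $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. Lebesgue norms use the uniform probability measure, and matrices carry the Frobenius norm. The letter $C$ denotes constants that may depend on the equation, the kernel, the constant $B$ below and the step size. They never depend on the number of iterations or on the width.

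### 2.2 Nonlinear equations

**Assumption 2.1.**

(i) $R$ is Gateaux differentiable. For each ball of $X$ there is $M$ such that, for $u,v$ in this ball, $\|R'(u)\|_{X\to Y}\le M$ and, if $u,v\in Z$,
$$\|R'(u)-R'(v)\|_{Z\to Y}\le M\|u-v\|_Z.$$

(ii) The sublevel sets of $F$ are bounded in $X$, and $R$ has exactly one zero $u_\star$.

The boundedness in (ii) is the a priori estimate of the equation.

#### 2.2.1 Semilinear equations

**Assumption 2.2.** $R=L+N$, where $L:X\to Y$ is a linear isomorphism, $X$ embeds compactly in a Banach space $W$, and $N\in C^1(W,Y)$. Moreover, $R'(u)$ is injective for every $u\in X$.

We give two examples.

*Navier–Stokes.* Let $\nu,T>0$, and let $v_0\in C^2(\mathbb T^2;\mathbb R^2)$ be divergence free. Let $Y$ be the space of fields in $L^2((0,T)\times\mathbb T^2;\mathbb R^2)$ with zero spatial mean, and let $f\in Y$. The space $X$ consists of the pairs $u=(w,\nabla p)$, where $\nabla p\in L^2$ and $w\in L^2_tH^2_x\cap H^1_tL^2_x$ is divergence free, has zero spatial mean, and satisfies $w(0)=0$. With $v=v_0+w$, set
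$$R(u)=\partial_tv-\nu\Delta v+(v\cdot\nabla)v+\nabla p-f. \tag{2}$$
We take $Z=X\cap(C^2\times C^0)$.

*Semilinear elliptic equations.* Let $\Omega\subset\mathbb R^d$ be smooth and bounded. Take $X=H^2\cap H^1_0$, $Y=L^2$, $Z=X\cap C^2(\bar\Omega)$, and
$$R(u)=-\Delta u+g(x,u,\nabla u). \tag{3}$$
Here $g$ is measurable, $g(\cdot,0,0)\in L^2$, and $\partial_ug\ge0$. The gradient of $g(x,\cdot)$ is bounded and Lipschitz, uniformly in $x$.

**Proposition 2.3.** *Equations (2) and (3) satisfy Assumptions 2.1 and 2.2.*

#### 2.2.2 Fully nonlinear equations

Let $Ju=(D^2u,\nabla u,u)$. Take $X=H^2(\mathbb T^d)$ with the norm $\|Ju\|_{L^2}$, $Y=L^2$ and $Z=C^2$. Fix $0<\lambda\le\Lambda$ and $\varepsilon_0\in(0,1]$. Let $\mathcal C$ be the set of triples $(a,b,-c)$, with $a$ symmetric, such that
$$\lambda I\preceq a\preceq\Lambda I,\qquad |b|\le\Lambda,\qquad \lambda\le c\le\Lambda,\qquad \operatorname{tr}a\ge\sqrt{d-1+\varepsilon_0}\,|a|.$$
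This set is convex and compact. The last inequality is the Cordes condition, which is standard in the numerical analysis of Bellman equations (Smears & Süli, 2014). For $d\le2$ it follows from the first condition, with $\varepsilon_0=\lambda^2/\Lambda^2$.

**Assumption 2.4.** $R(u)(x)=\Phi(x,Ju(x))$, where $\nabla_\xi\Phi(x,\xi)$ belongs to $\mathcal C$ and is Lipschitz in $\xi$, uniformly in $x$. Moreover, for some $\sigma\in(0,1]$,
$$|\Phi(x,\xi)-\Phi(x',\xi)|\le C|x-x'|^\sigma(1+|\xi|).$$

No convexity of $\Phi$ is required. Examples are the entropy-regularized Bellman and Isaacs operators. They are obtained by taking soft maxima and soft minima of finitely many functions $A_i(x)\cdot\xi-f_i(x)$, with $A_i,f_i$ Hölder continuous and $A_i(x)\in\mathcal C$.

**Proposition 2.5.** *There is $\kappa=\kappa(d,\mathcal C)$ such that, for every measurable $A:\mathbb T^d\to\mathcal C$, the map $w\mapsto A\cdot Jw$ is an isomorphism $X\to Y$ whose inverse has norm at most $\kappa$. Moreover, Assumption 2.4 implies Assumption 2.1 and*
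$$\|u-v\|_X\le\kappa\|R(u)-R(v)\|_Y\qquad(u,v\in X). \tag{4}$$

### 2.3 Reproducing Kernel Hilbert Space

Let $\mathcal H$ be a Hilbert space with a continuous inclusion $\iota:\mathcal H\to X$, and let $K=\iota\iota^*$ be the kernel operator. We call the kernel *universal* if $\mathcal H$ is dense in $X$, that is, if $K$ is injective. The next definition treats kernel methods and wide networks together.

**Definition 2.6.** Let $\eta\in[0,1]$, $B>0$, and let $\Theta$ be a Hilbert space. A $C^1$ map $U:\Theta\to Z$ with $U(0)=0$ is an *$\eta$-model* if, for $\|\theta\|,\|\theta'\|\le1/\eta$,
$$\|DU(\theta)\|_{\Theta\to Z}\le B,\qquad \|DU(\theta)-DU(\theta')\|_{\Theta\to Z}\le\eta\|\theta-\theta'\|,$$
and, viewing $DU(0)$ as a map into $X$,
$$\|DU(0)DU(0)^*-K\|_{X\to X}\le\eta^2.$$

If $\mathcal H$ embeds in $Z$, then $U=\iota$ is a $0$-model, which we call the *kernel model*.

The normalization $U(0)=0$ does not restrict the initial guess. Replacing $R$ by $R(\bar u+\cdot)$ preserves Assumptions 2.1 and 2.2 for $\bar u\in Z$, and Assumption 2.4 for $\bar u\in C^{2,\sigma}$.

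### 2.4 Gradient descent

> **Algorithm 1** (PINN training)
>
> **Input:** an $\eta$-model $U$, a step size $\gamma>0$, and $\theta_0=0$.
>
> **For** $k=0,\dots,n-1$: set $\theta_{k+1}=\theta_k-\gamma(g_k+\xi_k)$, where $g_k=\nabla(F\circ U)(\theta_k)$ and $\|\xi_k\|\le\eta$.

We write $u_k=U(\theta_k)$. The errors $\xi_k$ account for random collocation points.

**Our point of view on PINN training.** A small gradient $g_k$ only says that $F$ is flat along directions of moderate $\mathcal H$-norm. The Newton direction $R'(u)^{-1}R(u)$ always has slope $2F(u)$, but it need not belong to $\mathcal H$. We therefore look for a direction with a comparable slope whose $\mathcal H$-norm grows at most *linearly* with that of $u$. Linear growth is what we can afford: $\|\theta_k\|$ is $O(\sqrt k)$, and a square-summable sequence of gradients cannot remain of order $1/\sqrt k$.

## 3 Analysis of Gradient Descent

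Let $E=F(0)+1$ and $\mathcal S=\{u\in X:F(u)\le E\}$. Let $M$ be the constant of Assumption 2.1 for a ball containing all points within distance $B$ of $\mathcal S$. Set $\beta=M^2B^2+M(B^2+1)\sqrt{2E}$. From now on,
$$\gamma\le\min\Big\{\frac1\beta,\ \frac1{1+MB\sqrt{2E}},\ \frac1{8E}\Big\},\qquad \eta n^2\le1. \tag{5}$$
For the kernel model with exact gradients, the second condition holds for all $n$.

### 3.1 Fundamental inequalities

Define $V_k=F(u_k)+(n-k)\gamma\eta^2/2$ for $0\le k\le n$. Then $V_n=F(u_n)$ and $0\le V_k-F(u_k)\le n^{-3}$.

**Proposition 3.1** (Descent lemma). *Under Assumption 2.1, for all $k<n$,*
$$V_{k+1}\le V_k-\frac\gamma2\|g_k\|^2. \tag{6}$$
*Consequently, for all $k\le n$,*
$$u_k\in\mathcal S,\qquad \gamma\sum_{j<n}\|g_j\|^2\le2E,\qquad \|\theta_k\|\le\gamma+\gamma\sum_{j<k}\|g_j\|\le\sqrt n. \tag{7}$$

The loss need not be globally smooth. To keep the step size constant, we use the induction of Salim et al. (2022, Theorem 3.2), in which the objective bounds the gradient along the iterations. The a priori estimate takes the place of their transport inequality.

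The next two inequalities concern only $F$ and $\mathcal H$.

**Proposition 3.2.** *Let Assumptions 2.1 and 2.2 hold, and let the kernel be universal. There exist $\delta_0>0$ and a finite set $\mathcal Z\subset\mathcal H$ such that every $u\in\mathcal S$ satisfies $\|u-u_\star\|_X^2\le CF(u)$ and:*

*(i) if $F(u)\le2\delta_0$, then $F(u)\le F'(u)(u-u_\star)$;*

*(ii) if $F(u)\ge\delta_0$, then $F(u)\le F'(u)(u-z)$ for some $z\in\mathcal Z$.*

Part (i) is quasar-convexity (Hardt et al., 2018) near the solution, and follows from the tangential cone condition. Part (ii) extends it to the whole sublevel set by allowing finitely many centers. These centers approximate the points produced by one Newton step, which form a relatively compact set.

For fully nonlinear equations this compactness is not available. We replace it by the following estimate, which is our main technical result.

**Proposition 3.3.** *Let Assumption 2.4 hold, and let $\mathcal H=H^{s+2}(\mathbb T^d)$ with an equivalent norm, $s\ge1$. Set $q=s/\sigma$. There are $c_*,C_*>0$, depending only on $d$, $\mathcal C$ and $\mathcal H$, with the following property. Let $u\in\mathcal S$ and $\rho=\|R(u)\|_Y>0$, and let $v\in\mathcal H$ satisfy $\|u-v\|_X\le c_*\rho$. Then there is $w\in\mathcal H$ such that*
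$$F(u)\le F'(u)w,\qquad \|w\|_{\mathcal H}\le C_*\|v\|_{\mathcal H}+C\rho^{-q}. \tag{8}$$

Smoothing a Newton step is classical (Moser, 1966). We also average the coefficients of the linearized equation, at the scale on which the residual varies. The cost of smoothing at that scale is linear in $\|v\|_{\mathcal H}$.

### 3.2 Main results

**Theorem 3.4** (Semilinear equations). *Let Assumptions 2.1 and 2.2 hold, and let the kernel be universal. Under (5),*
$$F(u_n)+\|u_n-u_\star\|_X^2\le C\inf_{v\in\mathcal H}\Big\{\|v-u_\star\|_X^2+\frac{1+\|v\|_{\mathcal H}^2}{n}\Big\}.$$

**Theorem 3.5** (Fully nonlinear equations). *In the setting of Proposition 3.3 and under (5),*
$$F(u_n)+\|u_n-u_\star\|_X^2\le Cn^{-\alpha},\qquad \alpha=\frac1{1+s/\sigma+16C_*}.$$

The exponent $\alpha$ does not depend on the initial loss. For the kernel model, (8) is a gradient inequality whose constant deteriorates linearly with the norm of the iterate. This weighting goes back to Cerami (1978), and related inequalities are used for gradient flows on control spaces by Gassiat & Suciu (2024).

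## 4 Convergence and Complexity

### 4.1 Convergence

**Corollary 4.1** (Strong convergence). *Consider the kernel model with exact gradients, under the assumptions of either theorem. Then $F(u_n)$ decreases to $0$ and $u_n\to u_\star$ in $X$.*

*Proof.* Monotonicity is (6) with $\eta=0$. The limit is immediate from Theorem 3.5. In Theorem 3.4, fix $v$, let $n\to\infty$, and then let $v\to u_\star$ in $X$. ∎

For Navier–Stokes, the corollary holds at every viscosity and on every finite time interval, with no smallness condition on the data.

### 4.2 Complexity

**Corollary 4.2** (Convergence rate). *In Theorem 3.4, suppose that $u_\star=K^{\zeta/2}y$ for some $y\in X$ and $\zeta\in(0,1]$. Then $F(u_n)+\|u_n-u_\star\|_X^2\le Cn^{-\zeta}$.*

*Proof.* Take $v=\mathbf 1_{[1/n,\infty)}(K)u_\star$. The spectral theorem gives $\|v-u_\star\|_X^2\le n^{-\zeta}\|y\|_X^2$ and $\|v\|_{\mathcal H}^2\le n^{1-\zeta}\|y\|_X^2$. ∎

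This is the rate of kernel gradient descent for linear least squares under the same source condition (Yao et al., 2007). It is $O(1/n)$ when $u_\star\in\mathcal H$.

We now turn to finite networks. Let the neurons $\varphi_1,\dots,\varphi_m:\mathbb R^{d'}\to Z$ be i.i.d. random $C^2$ maps, whose argument is the displacement of the weights from initialization. Assume that, almost surely,
$$\|D\varphi_j(0)\|\le B_0,\qquad \|D^2\varphi_j(\vartheta)\|\le B_0(1+|\vartheta|)^4. \tag{9}$$
Set $B=B_0+1$ and
$$U(\theta)=\frac1{\sqrt m}\sum_{j=1}^m\big(\varphi_j(\theta_j)-\varphi_j(0)\big),\qquad K=\mathbb E\,D\varphi_1(0)D\varphi_1(0)^*.$$
The space $\mathcal H$ is $K^{1/2}X$ with its range norm. We use the following neurons.

- For (2), let $\hat x=(t,\cos x_1,\sin x_1,\cos x_2,\sin x_2)$ and $\psi=\tanh(\omega\cdot\hat x+b)$. The neuron is $(c\,t\nabla^\perp\psi,\ c'\nabla\psi)$.
- For (3), the neuron is $c\,\phi_\Omega(x)\tanh(\omega\cdot x+b)$. Here $\phi_\Omega$ is smooth, positive in $\Omega$, and vanishes on $\partial\Omega$ with nonzero gradient.
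- Under Assumption 2.4, the neuron is $c(1+|\omega|^2)^{-1}\cos(\omega\cdot x+b)$. The frequency $\omega\in\mathbb Z^d$ is frozen and has law proportional to $(1+|\omega|^2)^{-s}$, with $s>d/2$ and $s\ge1$. Initially $c=0$ and $b$ is uniform on $[0,2\pi]$.

In the first two cases, all weights are trained and start independent and uniform on $[-1,1]$.

**Corollary 4.3** (Complexity). *Consider one of these three networks, with $\gamma$ as in (5). Estimate each gradient from $P$ fresh uniform collocation points. Let $\delta\in(0,1)$. If*
$$m\ge Cn^{20}/\delta,\qquad P\ge Cn^6/\delta,$$
*then, with probability at least $1-\delta$, the bound of Theorem 3.4 holds in the first two cases and that of Theorem 3.5 in the third.*

Thus, for fully nonlinear equations, the number of iterations, the width and the number of collocation points needed to reach accuracy $\varepsilon$ are all polynomial in $1/\varepsilon$. For semilinear equations they are finite for every $\varepsilon$, and polynomial under the condition of Corollary 4.2. We have not optimized the exponents.

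## 5 Conclusion

We showed that gradient descent trains PINNs globally in the kernel regime, with last-iterate rates, for two classes of nonlinear equations. They include periodic two-dimensional Navier–Stokes and regularized Bellman–Isaacs equations of Cordes type.

The rates describe the dependence on the accuracy for a fixed problem. The constant of Theorem 3.4 comes from compactness and is not explicit in the viscosity or the dimension. The exponent of Theorem 3.5 can be very small. We do not know whether that theorem extends to all universal kernels, to domains with boundary, or beyond the Cordes condition when $d\ge3$.

# Appendix

## A Proof of Proposition 2.3

**Existence.** Suppose that Assumption 2.2 holds and that the sublevel sets of $F$ are bounded. Then $F$ is weakly sequentially lower semicontinuous, so it has a minimizer $u$. There $R'(u)^*R(u)=0$. By the Fredholm alternative $R'(u)$ is invertible, so $R(u)=0$. Hence we do not need to check the existence of a zero in the examples.

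**Navier–Stokes.** The map $L(w,\nabla p)=\partial_tw-\nu\Delta w+\nabla p$ is an isomorphism, by the Helmholtz decomposition and Fourier series.

A bound on $w$ in $L^2_tH^2_x\cap H^1_tL^2_x$ gives one in $L^\infty_tH^1_x\cap L^2_tH^2_x$. By the Sobolev and Ladyzhenskaya inequalities, the latter bounds $w$ in $L^8$ and $\nabla w$ in $L^4$ over space-time. The Aubin–Lions lemma gives compactness in $L^2_tH^1_x$. By interpolation, $X$ embeds compactly in the space $W$ normed by
$$\|w\|_{L^6}+\|\nabla w\|_{L^3}+\|\nabla p\|_{H^{-1}((0,T)\times\mathbb T^2)}.$$
Since $\|(v\cdot\nabla)v'\|_{L^2}\le\|v\|_{L^6}\|\nabla v'\|_{L^3}$, the map $N=R-L$ is a continuous quadratic polynomial on $W$. It has zero spatial mean because $(v\cdot\nabla)v=\operatorname{div}(v\otimes v)$. This gives the decomposition in Assumption 2.2, and Assumption 2.1(i) even with $Z=X$.

Suppose that $R'(u)(z,\nabla p')=0$. Testing with $z$ gives
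$$\tfrac12\tfrac{d}{dt}\|z\|_{L^2}^2+\nu\|\nabla z\|_{L^2}^2\le\|\nabla v\|_{L^2}\|z\|_{L^4}^2\le C\|\nabla v\|_{L^2}\|z\|_{L^2}\|\nabla z\|_{L^2}.$$
As $z(0)=0$, the inequalities of Young and Grönwall give $z=0$, and then $\nabla p'=0$. Since $R$ is quadratic, $R(u)-R(u')=R'(\frac{u+u'}2)(u-u')$. Hence $R$ is also injective.

Finally, test (2) with $-\Delta v$. Divergence-free fields in $H^2(\mathbb T^2)$ satisfy $\int(v\cdot\nabla)v\cdot\Delta v=0$ (Temam, 1995). Therefore
$$\tfrac d{dt}\|\nabla v\|_{L^2}^2+\nu\|\Delta v\|_{L^2}^2\le\nu^{-1}\|f+R(u)\|_{L^2}^2.$$
On a sublevel set, $v$ is thus bounded in $L^\infty_tH^1_x\cap L^2_tH^2_x$. It follows that $N(u)$ is bounded in $Y$, and $u=L^{-1}(R(u)-N(u))$ is bounded in $X$.

**Elliptic equations.** Take $L=-\Delta$ and $W=W^{1,p}$, with $p>2$ close enough to $2$ that the embedding is compact. If $u_j\to u$ in $W$, the coefficients of $N'(u_j)$ are bounded and converge in measure, hence in $L^{2p/(p-2)}$. Thus $N\in C^1(W,Y)$. Assumption 2.1(i) follows from the bounds on $g$.

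Both $R'(u)w$ and $R(u+w)-R(u)$ have the form $-\Delta w+b\cdot\nabla w+cw$, with $b,c$ uniformly bounded and $c\ge0$. It remains to bound such operators below, uniformly.

If this fails, there are unit vectors $w_j\in X$ whose images under operators of this form tend to $0$. Along a subsequence, $w_j\to w$ in $H^1$ and the coefficients converge weakly-$*$. Then $w$ solves a homogeneous equation of the same form. The weak maximum principle (Gilbarg & Trudinger, 2001, Theorem 8.1) gives $w=0$. Hence $\Delta w_j\to0$ in $L^2$, a contradiction. ∎

## B Proof of Proposition 2.5

Write $L_Aw=A\cdot Jw=a:D^2w+b\cdot\nabla w-cw$. In the first three steps, constants depend only on $d$ and $\mathcal C$.

**Principal part.** This step is the classical Cordes argument. Let $\mu=\operatorname{tr}a/|a|^2\in[1/\Lambda,1/\lambda]$. Then
$$|\mu a-I|^2=d-(\operatorname{tr}a)^2/|a|^2\le1-\varepsilon_0.$$
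Let $\bar w$ be the mean of $w$. The map $w\mapsto\Delta w-\bar w$ is an isomorphism, and $\|D^2w\|_{L^2}=\|\Delta w\|_{L^2}\le\|\Delta w-\bar w\|_{L^2}$. A Neumann series shows that $L_0w=a:D^2w-\bar w/\mu$ has a uniformly bounded inverse.

The operator $L_A-L_0$ is bounded from $H^1$ to $L^2$, and from $H^2$ to $L^p$ for some $p>2$. The first bound and interpolation give
$$\|w\|_X\le C(\|L_Aw\|_{L^2}+\|w\|_{L^2}). \tag{10}$$

**Bounded data.** Let $f\in L^\infty$, and mollify $A$ and $f$. The mollified coefficients stay in $\mathcal C$ by convexity. Schauder theory and the maximum principle give smooth solutions bounded by $\|f\|_\infty/\lambda$. By (10), they have a weak limit point $w$ in $X$. The coefficients converge boundedly almost everywhere, so $L_Aw=f$ and $\|w\|_X\le C\|f\|_\infty$.

**General data.** Let $\|f\|_{L^2}=1$ and $w_1=L_0^{-1}f$. Then $L_Aw_1=f+f_1$ with $\|f_1\|_{L^p}\le C$. Truncating $f_1$ at a fixed level gives $f_2$ with $\|f_2\|_\infty\le C$ and $\|f_1-f_2\|_{L^2}\le\frac12$. Solve $L_Aw_2=f_2$ as above. Then
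$$\|L_A(w_1-w_2)-f\|_{L^2}\le\tfrac12,\qquad\|w_1-w_2\|_X\le C.$$
By iteration, every $f\in L^2$ has a preimage of norm at most $\kappa\|f\|_{L^2}$.

For injectivity, join $L_A$ to the invertible operator $\lambda(\Delta-1)$ by a segment. The coefficients stay in $\mathcal C$, so every invertible operator on the segment has an inverse of norm at most $\kappa$. Invertibility therefore propagates along the segment in steps of fixed length.

**Nonlinear equation.** We have $R'(u)w=\nabla_\xi\Phi(\cdot,Ju)\cdot Jw$, which gives Assumption 2.1(i). By convexity of $\mathcal C$, we have $R(u)-R(v)=L_A(u-v)$ for some $A$ with values in $\mathcal C$. This proves (4), and with it uniqueness and the boundedness of sublevel sets.

Ekeland's principle (Ekeland, 1974) provides $u$ such that
$$\|R(v)\|_Y\ge\|R(u)\|_Y-\|v-u\|_X/(2\kappa)\qquad\text{for all }v\in X.$$
Take $v=u-tR'(u)^{-1}R(u)$ and let $t\downarrow0$. We obtain $\|R(u)\|_Y\le\frac12\|R(u)\|_Y$, so $R(u)=0$. ∎

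## C Proof of Proposition 3.1

Let $G=F\circ U$. Consider $\theta,\theta'$ in the ball of radius $1/\eta$, with $u=U(\theta)\in\mathcal S$ and $\|\theta'-\theta\|\le1$. Set $u'=U(\theta')$, so that $\|u'-u\|_Z\le B\|\theta'-\theta\|$. For a unit vector $\vartheta$,
$$\begin{aligned}\langle\nabla G(\theta')-\nabla G(\theta),\vartheta\rangle={}&\langle R(u')-R(u),R'(u')DU(\theta')\vartheta\rangle\\&+\langle R(u),(R'(u')-R'(u))DU(\theta')\vartheta\rangle\\&+\langle R(u),R'(u)(DU(\theta')-DU(\theta))\vartheta\rangle.\end{aligned}$$
Since $\|R(u)\|_Y\le\sqrt{2E}$, the right side is at most $\beta\|\theta'-\theta\|$. Integrating along the segment gives
$$G(\theta')\le G(\theta)+\langle\nabla G(\theta),\theta'-\theta\rangle+\tfrac\beta2\|\theta'-\theta\|^2. \tag{11}$$

We argue by induction, starting from $V_0\le E$. Suppose that $k<n$, $V_k\le E$ and $\|\theta_k\|\le k$. Then $u_k\in\mathcal S$, so $\|g_k\|\le MB\sqrt{2E}$. By (5), the next step has length at most $1$, and $\|\theta_{k+1}\|\le k+1\le1/\eta$. Using (11) and $\gamma\beta\le1$,
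$$F(u_{k+1})-F(u_k)\le-\gamma\langle g_k,g_k+\xi_k\rangle+\tfrac\gamma2\|g_k+\xi_k\|^2=-\tfrac\gamma2\|g_k\|^2+\tfrac\gamma2\|\xi_k\|^2.$$
This proves (6) and closes the induction.

Summing (6) gives the second claim in (7). For the third, use $k\eta\le1$, $\gamma\le1/8$ and $\gamma\sum_{j<k}\|g_j\|\le\sqrt{2\gamma kE}\le\sqrt n/2$. ∎

## D Proof of Proposition 3.2

Each $R'(u)$ is invertible by the Fredholm alternative. Define the Newton point
$$\mathcal N(u)=u-R'(u)^{-1}R(u)=R'(u)^{-1}\big(N'(u)u-N(u)\big).$$
If $u_j\rightharpoonup u$ in $X$, then $u_j\to u$ in $W$. Hence $N(u_j)$, $N'(u_j)u_j$ and $R'(u_j)^{-1}$ converge in norm, and $\mathcal N(u_j)\to\mathcal N(u)$ in $X$. Since $\mathcal S$ is bounded, $\mathcal N(\mathcal S)$ is relatively compact.

We will use the implication
$$\|R'(u)w-R(u)\|_Y\le\tfrac12\|R(u)\|_Y\quad\Longrightarrow\quad F'(u)w\ge F(u). \tag{12}$$

**Small loss.** Suppose that $u_j\in\mathcal S$ and $R(u_j)\to0$. Along any weakly convergent subsequence, $u_j=L^{-1}(R(u_j)-N(u_j))$ converges strongly to a zero of $R$. Therefore $u_j\to u_\star$.

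Write $e=u-u_\star$. As $e\to0$, both $R(u)$ and $R'(u)e$ equal $R'(u_\star)e+o(\|e\|_X)$, and $R'(u_\star)$ is bounded below. Hence, for $\delta_0$ small, $F(u)\le2\delta_0$ implies $\|e\|_X^2\le CF(u)$ and the hypothesis of (12) with $w=e$. This proves (i).

**Large loss.** For $F(u)\ge\delta_0$, the bound $\|e\|_X^2\le CF(u)$ holds because $\mathcal S$ is bounded. By compactness and density, there is a finite set $\mathcal Z\subset\mathcal H$ such that each $\mathcal N(u)$, $u\in\mathcal S$, is within $\sqrt{2\delta_0}/(2M)$ of some $z\in\mathcal Z$. If $F(u)\ge\delta_0$, this $z$ satisfies
$$\|R'(u)(u-z)-R(u)\|_Y=\|R'(u)(\mathcal N(u)-z)\|_Y\le\tfrac12\|R(u)\|_Y.$$
Now (12) gives (ii). ∎

## E Proof of Proposition 3.3

Write $f^y=f(\cdot+y)$. For $0<h\le1$, let $\chi_h$ be a standard even nonnegative mollifier supported in the ball of radius $h$. Fourier series and Hölder's inequality give $C_1=C_1(d,\mathcal H)$ such that
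$$\|\chi_h*f\|_{\mathcal H}\le C_1h^{-s}\|f\|_X,\qquad \|f^y-f\|_X\le C_1|y|\,\|f\|_X^{1-1/s}\|f\|_{\mathcal H}^{1/s}. \tag{13}$$
Set $r=R(u)$, $\Lambda_1=\max_{A\in\mathcal C}|A|$, and $c_*=\min\{1,1/(12\Lambda_1^2\kappa)\}$.

**Step 1: approximation of the solution.** We have $\Phi(x+y,Ju_\star(x+y))=0$. Assumption 2.4 therefore gives $\|R(u_\star^y)\|_Y\le C|y|^\sigma$, and (4) gives
$$\|u_\star^y-u_\star\|_X\le C|y|^\sigma. \tag{14}$$
Recall that $\rho\le\sqrt{2E}$. Let $v_\star=\chi_{h_0}*u_\star$, where $h_0$ is a sufficiently small constant multiple of $\rho^{1/\sigma}$. By (13) and (14),
$$\|v_\star-u_\star\|_X\le c_*\rho,\qquad \|v_\star\|_{\mathcal H}\le C_0\rho^{-q}$$
for a constant $C_0>0$.

**Step 2: the scale of the residual.** Let $e=v-v_\star$ and $Q=\|v\|_{\mathcal H}+C_0\rho^{-q}$. Then $\|e\|_{\mathcal H}\le Q$. By (4), $\|e\|_X\le(\kappa+2)\rho$. Decompose
$$u=u_\star+e+(u-v)+(v_\star-u_\star).$$
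With $C_2=C_1(\kappa+2)$, estimates (13) and (14) give
$$\|u^y-u\|_X\le C|y|^\sigma+C_2|y|\rho^{1-1/s}Q^{1/s}+4c_*\rho.$$
The function $\Phi$ is $\Lambda_1$-Lipschitz in $\xi$, and $\mathcal S$ is bounded. Hence
$$\|r^y-r\|_Y\le\Lambda_1\|u^y-u\|_X+C|y|^\sigma.$$
Choose
$$h=\min\Big\{\frac{c_*}{C_2}\Big(\frac\rho Q\Big)^{1/s},\ c_1\rho^{1/\sigma}\Big\}.$$
Here $c_1>0$ is a constant so small that $h\le1$ and that, for $|y|\le h$, the terms in $|y|^\sigma$ contribute at most $\Lambda_1c_*\rho$ to the last bound. Then
$$\sup_{|y|\le h}\|r^y-r\|_Y\le6\Lambda_1c_*\rho. \tag{15}$$

**Step 3: the direction.** Let $A=\nabla_\xi\Phi(\cdot,Ju)$ and $\bar A=\chi_h*A$. By convexity, $\bar A$ takes values in $\mathcal C$. Moreover,
$$\chi_h*(rA)-r\bar A=\int\chi_h(y)\,(r^y-r)\,A^y\,dy.$$
By (15), this difference has $L^2$ norm at most $6\Lambda_1^2c_*\rho$.

Proposition 2.5 provides $\tilde w$ with $\bar A\cdot J\tilde w=r$ and $\|\tilde w\|_X\le\kappa\rho$. Set $w=\chi_h*\tilde w$. Convolution with $\chi_h$ is self-adjoint and commutes with $J$. Therefore
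$$F'(u)w=\int\big(\chi_h*(rA)\big)\cdot J\tilde w\ \ge\ \rho^2-6\Lambda_1^2c_*\kappa\rho^2\ \ge\ \frac{\rho^2}2=F(u).$$
Finally, by (13),
$$\|w\|_{\mathcal H}\le C_1\kappa\rho h^{-s}\le C_1\kappa\big((C_2/c_*)^sQ+c_1^{-s}\rho^{1-q}\big).$$
Since $\rho\le\sqrt{2E}$, this is (8) with $C_*=C_1\kappa(C_2/c_*)^s$. ∎

## F Proofs of Theorems 3.4 and 3.5

We first compare an $\eta$-model with the kernel.

**Lemma F.1.** *Let $\eta n^2\le1$ and $\|\theta\|\le\sqrt n$.*

*(a) $\|U(\theta)-DU(\theta)\theta\|_X\le1/n$.*

*(b) There is $v\in\mathcal H$ with $\|v\|_{\mathcal H}\le\|\theta\|$ and $\|U(\theta)-v\|_X\le2/n$.*

*(c) For each $w\in\mathcal H$ there is $\vartheta_w\in\Theta$, independent of $\theta$, with $\|\vartheta_w\|\le\|w\|_{\mathcal H}$ and $\|DU(\theta)\vartheta_w-w\|_X\le2n^{-3/2}\|w\|_{\mathcal H}$.*

*Proof.* Let $D=DU(0)$. From $\|DD^*-\iota\iota^*\|\le\eta^2$ we get
$$\big|\,\|D^*x\|-\|\iota^*x\|_{\mathcal H}\big|\le\eta\|x\|_X\qquad(x\in X).$$
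The two norms are the support functions of the images of the unit balls under $D$ and $\iota$. These images are convex and weakly compact. By Hahn–Banach, every point of one is within distance $\eta$ of a point of the other.

In addition, Definition 2.6 gives $\|DU(\theta)-D\|\le\eta\sqrt n$. It also shows that $U(\theta)$ is within $\eta n/2$ of both $D\theta$ and $DU(\theta)\theta$. The three claims follow from $\eta\le n^{-2}$. ∎

Write $F_k=F(u_k)$. By Proposition 3.2 or (4), it suffices to bound $F_n$. Since $F_n\le E$, we may assume that $n$ exceeds any fixed constant. We repeatedly use
$$|F'(u_k)w|\le M\sqrt{2F_k}\,\|w\|_X.$$

### Proof of Theorem 3.4

**Two inequalities.** Suppose that $F_k\le F'(u_k)(u_k-y)$ for some $y\in X$, and let $z\in\mathcal H$. By Lemma F.1(a) and (c), the vector $u_k-y$ differs from $DU(\theta_k)(\theta_k-\vartheta_z)$ by at most
$$\Delta=n^{-1}+2n^{-3/2}\|z\|_{\mathcal H}+\|z-y\|_X.$$
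Using $M\sqrt{2F_k}\,\Delta\le F_k/2+M^2\Delta^2$, we obtain
$$\tfrac12F_k\le\langle g_k,\theta_k-\vartheta_z\rangle+M^2\Delta^2. \tag{16}$$

Next, let $\|\vartheta\|\le\sqrt n$. Expanding $\|\theta_{k+1}-\vartheta\|^2$ gives
$$2\gamma\langle g_k,\theta_k-\vartheta\rangle\le\|\theta_k-\vartheta\|^2-\|\theta_{k+1}-\vartheta\|^2+2\gamma^2\|g_k\|^2+2\gamma^2\eta^2+4\gamma\eta\sqrt n.$$
By (5) and (7), for $0\le i\le j\le n$,
$$2\gamma\sum_{k=i}^{j-1}\langle g_k,\theta_k-\vartheta\rangle\le\|\theta_i-\vartheta\|^2+2. \tag{17}$$

**Global phase.** Let $k_0$ be the first index with $F_{k_0}<\delta_0$, and set $k_0=n$ if there is none. Let $D_0=\max_{z\in\mathcal Z}\|z\|_{\mathcal H}$. For $k<k_0$, apply Proposition 3.2(ii) and (16) with $y=z\in\mathcal Z$. For $n$ large we have $M^2\Delta^2\le\delta_0/4$, so
$$\delta_0/4\le\langle g_k,\theta_k\rangle+D_0\|g_k\|.$$
Sum over $k<k_0$, using (17) with $\vartheta=0$, (7) and Cauchy–Schwarz:
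$$\gamma k_0\delta_0/4\le1+D_0\sqrt{2\gamma k_0E}.$$
Thus $k_0\le C$, and $\|\theta_{k_0}\|\le C$ by (7). For $n$ large, $k_0\le n/2$. By (6), $F_k\le\delta_0+n^{-3}\le2\delta_0$ for all $k\ge k_0$.

**Local phase.** Fix $v\in\mathcal H$. If $\|v\|_{\mathcal H}^2>n$, the required bound follows from $F_n\le E$. Otherwise, apply Proposition 3.2(i) and (16) with $y=u_\star$ and $z=v$. Sum using (17) with $\vartheta=\vartheta_v$:
$$\sum_{k=k_0}^{n-1}F_k\le C(1+\|v\|_{\mathcal H}^2)+Cn\big(n^{-2}+\|v-u_\star\|_X^2\big).$$
The sum has at least $n/2$ terms, and each is at least $F_n-n^{-3}$ by (6). Dividing by $n/2$ concludes the proof. ∎

### Proof of Theorem 3.5

Let $\varepsilon=F_n$. If $\varepsilon<n^{-1/q}$, we are done, because $\alpha\le1/q$. Assume therefore that $\varepsilon\ge n^{-1/q}\ge1/n$. By (6), $V_k\ge\varepsilon$ for all $k\le n$. Since $V_k-F_k\le n^{-3}$, for $n\ge2$ we get
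$$2F_k\ge V_k\ge\varepsilon.$$

**A gradient inequality.** Fix $k<n$, and take $v$ from Lemma F.1(b) at $\theta_k$. For $n$ large, $\|u_k-v\|_X\le2/n\le c_*\sqrt{2F_k}$. Proposition 3.3 gives $w$ with $F_k\le F'(u_k)w$ and
$$\|w\|_{\mathcal H}\le C_*\big(\|\theta_k\|+C'\varepsilon^{-q/2}\big)\le C\sqrt n,$$
where $C'$ is a constant. By Lemma F.1(c),
$$F_k\le\|w\|_{\mathcal H}\|g_k\|+C\sqrt{F_k}/n.$$
As $F_k\ge1/(2n)$, the last term is at most $F_k/2$ for $n$ large. Define
$$\ell_k=1+C'\varepsilon^{-q/2}+\gamma\sum_{j<k}\|g_j\|.$$
By (7), $\|w\|_{\mathcal H}\le C_*\ell_k$. Hence
$$V_k\le2F_k\le4C_*\ell_k\|g_k\|. \tag{18}$$

**The length of the trajectory.** Let $x_k=\ell_{k+1}/\ell_k-1=\gamma\|g_k\|/\ell_k$. By (6) and (18),
$$V_{k+1}\le V_k\Big(1-\frac{x_k}{8C_*}\Big)\le V_ke^{-x_k/(8C_*)}\le V_k(1+x_k)^{-1/(8C_*)}.$$
Thus $V_k\ell_k^{1/(8C_*)}$ is nonincreasing. Since $V_0\le E$ and $V_n=\varepsilon\le E$,
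$$\ell_n\le\ell_0(E/\varepsilon)^{8C_*}\le C\varepsilon^{-q/2-8C_*}.$$

On the other hand, (18) gives $\|g_k\|\ge\varepsilon/(4C_*\ell_n)$ for every $k<n$. Summing these bounds in the definition of $\ell_n$ yields
$$\gamma n\varepsilon\le4C_*\ell_n^2\le C\varepsilon^{-q-16C_*}.$$
Therefore $\varepsilon\le Cn^{-\alpha}$. ∎

## G Proof of Corollary 4.3

**The kernels.** The $Z$-norm of a tanh neuron involves at most three input derivatives of the activation and one outer weight. All derivatives of tanh are bounded, so (9) holds. For the cosine neuron, the factor $(1+|\omega|^2)^{-1}$ makes (9) uniform in $\omega$.

The tangent kernel of the cosine network is proportional to $\sum_\omega(1+|\omega|^2)^{-s-2}\cos(\omega\cdot(x-x'))$. Hence $\mathcal H=H^{s+2}$.

For the tanh networks, let $Ky=0$. Then $y$ is orthogonal to the derivatives of the neuron in its outer weights, for almost every $(\omega,b)$ in the cube. By continuity this holds for all $(\omega,b)$ in the cube. Differentiate repeatedly in $\omega$ at $\omega=0$. No derivative of tanh vanishes identically on $[-1,1]$. Therefore $y$ is orthogonal to the outputs obtained by replacing the activation with any polynomial in the input.

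For (2), these outputs are $(t\nabla^\perp\psi,0)$ and $(0,\nabla\psi)$, with $\psi$ polynomial in $t$ and trigonometric in $x$. Their span is dense in $X$, by Fourier truncation and polynomial approximation in time. For (3), smooth functions vanishing on $\partial\Omega$ are dense in $X$ by elliptic regularity. Each is $\phi_\Omega$ times a smooth function, and polynomials approximate the latter in $C^2(\bar\Omega)$. In both cases $y=0$, so the kernel is universal.

**The width.** Set $\eta=n^{-2}$. By (9) and Cauchy–Schwarz, $\|DU(0)\|\le B_0$ and, on the ball of radius $1/\eta$,
$$\|DU(\theta)-DU(\theta')\|\le B_0(2/\eta)^4m^{-1/2}\|\theta-\theta'\|.$$
If $m\ge Cn^{20}$, the right side is at most $\eta\|\theta-\theta'\|$. Then $\|DU(\theta)\|\le B_0+1$ on the ball.

The operator $DU(0)DU(0)^*$ is an average of $m$ i.i.d. operators with mean $K$ and Hilbert–Schmidt norm at most $\sqrt{d'}B_0^2$. By Chebyshev's inequality, it is within $\eta^2$ of $K$ except with probability $d'B_0^4/(m\eta^4)\le\delta/2$. Outside this event, $U$ is an $\eta$-model.

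**The batch size.** Condition on such a network. A uniform point $x$ gives the unbiased gradient estimate
$$\vartheta\mapsto R(u_k)(x)\cdot\big(R'(u_k)DU(\theta_k)\vartheta\big)(x).$$
In all three examples, $|R'(u)w(x)|\le C(1+\|u\|_Z)\|w\|_Z$.

Suppose that $\|\xi_j\|\le\eta$ for $j<k$. The proof of Proposition 3.1 then gives $F(u_k)\le E$ and $\|u_k\|_Z\le B\sqrt n$. The estimate therefore has conditional second moment at most $Cn$. After averaging $P$ points, the conditional probability that $\|\xi_k\|>\eta$ is at most $Cn/(P\eta^2)$.

Summing over the first index at which this happens, all errors are at most $\eta$ except with probability $Cn^6/P\le\delta/2$. On the remaining event, Theorem 3.4 or Theorem 3.5 applies. ∎
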